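# The Margin Complexity of Nuclear-Norm Quadratic Classifiers: Exact Rates without the Dimensional Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Latorre, Dadi, Rolland and Cevher bounded the Rademacher complexity of quadratic classifiers of nuclear norm at most $\lambda$ by $\lambda\|\Sigma\|\sqrt{r\log d/n}$. Here $\Sigma$ is the second moment matrix, $r$ is its intrinsic dimension, the data are bounded, and $n\gtrsim r\log d$. We determine, up to absolute constants, the worst-case complexity of this class with outputs clipped at any level $b\in(0,\infty]$, for every sample size. The correct logarithm is $\log(e+\min\{r,b/(\lambda\|\Sigma\|)\})$. The case $b=\infty$ contains the earlier theorem. The margin loss depends only on the case $b=1$, so the generalization bound holds with no logarithm, no condition on $n$, and no further assumption on the distribution. We also remove the boundedness assumption. For Gaussian and hypercube data we find the exact order for every spectrum, and the gain can then be polynomial.

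## 1 Introduction

We study how many samples are needed to learn a classifier $\operatorname{sign}(x^TAx)$ with $\|A\|_{\rm tr}\le\lambda$. This class describes networks with one hidden layer, quadratic activations and weight decay. Latorre et al. (2021, Theorem 1) showed that it benefits from isotropy. If $\|x\|^2\lesssim\mathbb E\|x\|^2$ almost surely and $n\gtrsim r(\Sigma)\log d$, its Rademacher complexity is at most a constant times

$$\lambda\|\Sigma\|\sqrt{\frac{r(\Sigma)\log d}{n}},\qquad r(\Sigma)=\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}.\tag{1}$$

They use (1) to bound the misclassification probability by the empirical margin loss.

Some distributions attain (1), so better matrix concentration alone cannot remove the logarithm. The margin loss, however, does not change when the outputs are clipped to $[-1,1]$. We show that the logarithm is caused by large outputs, and we quantify this at every clipping level. Our contributions are the following.

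**Rademacher complexity bounds.** Theorem 1 gives matching upper and lower bounds for every clipping level and sample size, under the distributional hypothesis of (1). Theorem 2 gives a logarithm-free bound for every distribution with $\mathbb E\|x\|^4<\infty$.

**Computable generalization bounds.** Corollary 1 removes $\log d$ and the condition on $n$ from the margin bound. It also gives a bound computable from the sample and valid for every distribution.

**Dependence on the whole spectrum.** For Gaussian and hypercube data, Theorem 3 identifies an explicit function of the eigenvalues of $\Sigma$ that determines the clipped complexity up to constants.

### 1.1 Related work

The bound (1) improves on Kakade et al. (2012). Du and Lee (2018) give a related empirical bound, also with a factor $\sqrt{\log d}$. Intrinsic-dimension Bernstein inequalities (Tropp, 2015; Minsker, 2017) replace $\log d$ by the logarithm of the intrinsic dimension. The logarithm is known to disappear under extra assumptions on all one-dimensional marginals, such as subgaussianity (Koltchinskii and Lounici, 2017) or $L_p$–$L_2$ equivalence with $p>4$ (Tikhomirov, 2018; Abdalla and Zhivotovskiy, 2022; Jirak et al., 2024). Theorems 1 and 2 need no such assumption.

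Shamir and Shalev-Shwartz (2014) and Foygel et al. (2011) observed that a bounded loss helps trace-norm matrix completion under arbitrary sampling. Their arguments are specific to sampling entries. For linear classifiers, Sabato et al. (2013) characterize sample complexity by a margin-adapted dimension. The quantity in Theorem 3 is a quadratic counterpart of it.

Our main outside tool comes from the proof of the Matrix Spencer conjecture by Akbas and Sra (2026); see also Bansal and Kook (2026). They show that a Gaussian matrix series with variance parameter $\sigma^2$ has norm at most $4\sigma$ with probability at least $e^{-Cd}$. Lemma 1 is the variant we need, with a trace in place of $d$ and with Gaussian decay in the radius. We prove it by their method. The determinantal tilt, the flattening of the barrier in the bulk, and the bound on the averaged resolvent are their ideas. The underlying matrix-weighted variance inequality goes back to Cordero-Erausquin (2019).

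Lemma 2 adapts the barrier method of Batson et al. (2012) and Srivastava and Vershynin (2013). Lemma 3 uses a classical passage from local to global entropy, as in Yang and Barron (1999).

## 2 Rademacher complexity bounds

**Notation.** The vectors $x,x_1,\dots,x_n\in\mathbb R^d$ are i.i.d. with law $\mu$, and $\Sigma=\mathbb Exx^T$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{\rm tr}$ for the nuclear norm. The number of eigenvalues of $X$ exceeding $t$ is $\mathcal N_t(X)$. The symbols $\lesssim$ and $\approx$ hide absolute constants. The $\varepsilon_i$ are independent uniform signs, $g$ is a standard Gaussian vector, and $w(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$.

**Definition 1.** For a function class $\mathcal F$, let
$$\hat{\mathcal R}(\mathcal F)=\mathbb E_\varepsilon\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\varepsilon_if(x_i),\qquad \mathcal R_{n,\mu}(\mathcal F)=\mathbb E\hat{\mathcal R}(\mathcal F).$$

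**Definition 2.** For $b\in(0,\infty]$, let $[t]_b=\max\{-b,\min\{t,b\}\}$, applied to vectors coordinatewise. With $f_A(x)=x^TAx$, the *clipped class* is
$$\mathcal Q_\lambda^b=\{[f_A]_b:\ A=A^T,\ \|A\|_{\rm tr}\le\lambda\}.$$

The class in (1) is $\mathcal Q^\infty_\lambda$. Under the hypothesis of (1), one can take $r\approx r(\Sigma)$ in our main result.

**Theorem 1.** *Suppose $\|x\|^2\le r\|\Sigma\|$ almost surely, with $\Sigma\neq0$. Let $n\ge1$, $\lambda>0$, $b\in(0,\infty]$, and put*
$$\ell=\log\Big(e+\min\Big\{r,\frac b{\lambda\|\Sigma\|}\Big\}\Big),\qquad
\Psi=\begin{cases}\sqrt{r\ell/n},&n\ge r\ell,\\[4pt] \dfrac rn\Big(1+\dfrac{\ell}{\log(er\ell/n)}\Big),&n<r\ell.\end{cases}$$

*(i) It holds that*
$$\mathcal R_{n,\mu}(\mathcal Q_\lambda^b)\lesssim\min\{b,\ \lambda\|\Sigma\|\Psi\}.\tag{2}$$

*(ii) For every integer $r\ge2$ and all values of $n,\lambda,b,\|\Sigma\|$, the reverse inequality holds for some distribution, in some dimension, with $r(\Sigma)=r$ and $\|x\|^2=\mathbb E\|x\|^2$ almost surely.*

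The next theorem drops boundedness. It also lets us remove a low-dimensional part of the features at a cost independent of $\lambda$.

**Theorem 2.** *Let $b<\infty$. Write $xx^T=M(x)+Z(x)$, where $M$ is measurable with values in a fixed $k$-dimensional space of symmetric matrices, $k\ge0$. If $W=\mathbb EZ(x)^2$ is finite, then for every $n$,*
$$\mathcal R_{n,\mu}(\mathcal Q_\lambda^b)\lesssim\frac{b\sqrt k+\lambda\|W\|^{1/2}+\sqrt{\lambda b}\,(\operatorname{tr}W)^{1/4}}{\sqrt n}.\tag{3}$$
*For every sample, $\hat{\mathcal R}(\mathcal Q^b_\lambda)$ obeys the same bound with $W$ replaced by $\frac1n\sum_iZ(x_i)^2$.*

The proofs use two technical lemmas, proved in Appendices A and B. The first is a small-ball estimate.

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be symmetric matrices and $V=\sum_iZ_i^2$. Let $\sigma>0$ satisfy $\sigma^2\ge\|V\|$. For $u\ge20$,*
$$-\log\mathbb P\Big(\Big\|\sum_ig_iZ_i\Big\|\le u\sigma\Big)\le\kappa(u)^2\,\frac{\operatorname{tr}V}{\sigma^2},$$
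*where $\kappa(u)=3/u$. If every $Z_i$ has the form $z_iz_i^T$, one may take $\kappa(u)=6e^{-u^2/16}$.*

The second says that the large eigenvalues of a random sum can be removed by deleting, on average, a constant number of summands for each of them.

**Lemma 2.** *Let $X_1,\dots,X_n$ be i.i.d. positive semidefinite matrices, and let $\tau>0$ satisfy $\tau\ge8n\|\mathbb EX_1\|$. There is a set $J\subseteq[n]$, determined by the $X_i$, such that $\|\sum_{i\in J}X_i\|\le e\tau$ and*
$$\mathbb E|J^c|\le n\,\mathbb P(\|X_1\|>\tau/8)+12\,\mathbb E\,\mathcal N_{\tau/2}\Big(\sum_{i=1}^nX_i\Big).$$

The event in Lemma 1 may be exponentially unlikely. The central step is that it nevertheless controls the *expected* supremum of the clipped class.

**Lemma 3.** *In the setting of Lemma 1, let $M_1,\dots,M_n$ lie in a $k$-dimensional space of symmetric matrices, and let $b<\infty$. Then*
$$\mathbb E_\varepsilon\sup_{\|A\|_{\rm tr}\le\lambda}\sum_i\varepsilon_i[\langle A,M_i+Z_i\rangle]_b\lesssim\lambda u\sigma+b\sqrt n\Big(\kappa(u)\frac{\sqrt{\operatorname{tr}V}}\sigma+\sqrt k\Big).$$

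*Proof.* Let $T=\{(\langle A,Z_i\rangle)_i:\|A\|_{\rm tr}\le\lambda\}$, a compact, convex, symmetric set. The vectors $(\langle A,M_i\rangle)_i$ lie in a subspace $E\subseteq\mathbb R^n$ of dimension at most $k$. Put
$$\rho=b\sqrt n,\qquad \omega=\lambda u\sigma+\rho\,\kappa(u)\sqrt{2\operatorname{tr}V}/\sigma .$$
Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones. It therefore suffices to prove $w([E+T]_b)\lesssim\omega+\rho\sqrt k$.

*Local widths.* Fix $y\ge1$ and let $K=\{h\in\mathbb R^n:\|\sum_ih_iZ_i\|\le\sqrt y\,u\sigma\}$. The transportation inequality of Talagrand (1996), applied to the Gaussian measure conditioned on $K$, gives
$$\mathbb E\operatorname{dist}(g,K)^2\le-2\log\mathbb P(g\in K).$$
For $v\in T$ with $\|v\|\le y\rho$, norm duality gives
$$\langle g,v\rangle\le\lambda\sqrt y\,u\sigma+y\rho\operatorname{dist}(g,K).$$
Both choices of $\kappa$ satisfy $\kappa(\sqrt y\,u)\le\kappa(u)/\sqrt y$. Lemma 1 thus yields $w(T\cap B(0,y\rho))\le\sqrt y\,\omega$, where $B$ denotes a Euclidean ball. Since $T-v\subseteq2T$ for $v\in T$,
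$$w(T\cap B(v,y\rho))\le2\sqrt y\,\omega\qquad(v\in T,\ y\ge1).\tag{4}$$

*A net.* By (4) and Sudakov's minoration, for $j\ge0$ each set $T\cap B(v,2^{j+1}\rho)$ contains a $2^j\rho$-net of log-cardinality $\lesssim2^{-j}\omega^2/\rho^2$. Start from a ball about $0$ containing $T$ and refine down to $j=0$. Summing over $j$, we obtain a $\rho$-net $\mathcal C\subseteq T$ with $\log|\mathcal C|\lesssim\omega^2/\rho^2$.

For $v\in\mathcal C$, let $T_v=T\cap B(v,\rho)$. Clipped vectors have norm at most $\rho$, so the supremum of $\langle g,\cdot\rangle$ over $[E+T_v]_b$ is $\rho$-Lipschitz in $g$. Gaussian concentration gives
$$w([E+T]_b)\le\max_{v\in\mathcal C}w([E+T_v]_b)+\rho\sqrt{2\log|\mathcal C|}.$$
The last term is $\lesssim\omega$, and $w(T_v)\le2\omega$ by (4). It remains to show that every compact $U\subseteq\mathbb R^n$ satisfies
$$w([E+U]_b)\lesssim w(U)+\rho\sqrt k.\tag{5}$$

*One cell.* For $k=0$, (5) follows from the Sudakov–Fernique inequality, because clipping is a contraction. For $k\ge1$ we use the majorizing measure theorem (Talagrand, 2014):
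$$w(U)\approx\inf\sup_{v\in U}\sum_{j\ge0}2^{j/2}\operatorname{dist}(v,U_j),$$
where the infimum is over $U_j\subseteq U$ with $|U_0|=1$ and $|U_j|\le2^{2^j}$. Take a nearly optimal sequence.

For each $v'$, the set $[E+v']_b$, viewed as a class of functions on $[n]$, has pseudo-dimension at most $k$. By Haussler (1995) it contains an $\eta\rho$-net of size at most $(C/\eta)^{Ck}$ for each $\eta\in(0,1]$. Hence it contains a $C'\rho\,2^{-c2^j/k}$-net of size at most $2^{2^j}$. Let $U'_{j+1}$ be the union of these nets over $v'\in U_j$. Then $|U'_{j+1}|\le2^{2^{j+1}}$, and for $h\in E$ and $v\in U$,
$$\operatorname{dist}([h+v]_b,U'_{j+1})\le\operatorname{dist}(v,U_j)+C'\rho\,2^{-c2^j/k}.$$
Let $U_0'$ be any point of $[E+U]_b$; it is within $2\rho$ of all the others. Since $\sum_j2^{j/2}2^{-c2^j/k}\lesssim\sqrt k$, the majorizing measure theorem for $[E+U]_b$ gives (5). $\square$

*Proof of Theorem 1.* Rescale $x$ and $\lambda$ so that $\|x\|\le1$ and $\|\Sigma\|=1/r$. Put
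$$m=n/r,\qquad\beta=\min\{r,br/\lambda\},\qquad\ell=\log(e+\beta).\tag{6}$$
The bound $\mathcal R_{n,\mu}\le b$ is trivial. We must show $n\mathcal R_{n,\mu}\lesssim\lambda m\Psi$, where
$$m\Psi=\sqrt{m\ell}\ \text{ if }m\ge\ell,\qquad m\Psi=1+\frac{\ell}{\log(e\ell/m)}\ \text{ if }m<\ell.$$
Since $|f_A(x)|\le\lambda$, we may replace $b$ by $\min\{b,\lambda\}=\lambda\beta/r$.

Let $t=8m$ if $m\ge\ell$, and $t=8m\Psi$ otherwise. Then
$$t\ge8\max\{1,m\},\qquad(em/t)^t\le e^{-\ell}.\tag{7}$$
This is immediate in the first case. In the second, put $z=\ell/m>1$. Then $t/m\ge8z/\log(ez)\ge\max\{8,e\sqrt{ez}\}$, so $t\log(t/(em))\ge4\ell$.

Let $X=\sum_ix_ix_i^T$ and $e^\theta=t/m$. The matrix Chernoff estimate (Tropp, 2015, Lemmas 3.5.1 and 5.4.1) states that $\mathbb E\operatorname{tr}e^{\theta X}\le\operatorname{tr}e^{n(e^\theta-1)\Sigma}$. The eigenvalues of $\Sigma$ lie in $[0,1/r]$ and sum to at most $1$. By convexity, $\mathbb E\operatorname{tr}(e^{\theta X}-I)\le re^t$. With (7), this gives
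$$\mathbb E\,\mathcal N_t(X)\le\frac{re^t}{(t/m)^t-1}\le2re^{-\ell}\le\frac{2r}\beta.$$

Lemma 2 with $\tau=2t$ provides a set $J$, independent of the signs, with
$$\Big\|\sum_{i\in J}x_ix_i^T\Big\|\le2et,\qquad\mathbb E|J^c|\le24r/\beta.$$
The indices outside $J$ contribute at most $b\,\mathbb E|J^c|\le24\lambda\le24\lambda m\Psi$ to $n\mathcal R_{n,\mu}$.

If $m<\ell$, the indices in $J$ contribute at most
$$\sup_A\sum_{i\in J}x_i^T|A|x_i\le2et\lambda\lesssim\lambda m\Psi.$$
If $m\ge\ell$, apply Lemma 3 conditionally on the sample, with $k=0$, $Z_i=x_ix_i^T\mathbf 1_{i\in J}$, $\sigma^2=16em$ and $u=20\sqrt\ell$. Since $\operatorname{tr}V\le n$ and $bn=\lambda\beta m$, the contribution of $J$ is at most a constant times
$$\lambda\sqrt{m\ell}+\lambda\sqrt m\,\beta e^{-25\ell}\lesssim\lambda\sqrt{m\ell}.$$
This proves (i). Part (ii) is proved in Appendix C. $\square$

*Proof of Theorem 2.* Let $\eta>0$ satisfy $\eta^2\ge\|W\|$. Apply Lemma 2 with $X_i=Z(x_i)^2$ and $\tau=8n\eta^2$. Markov's inequality for traces gives $\mathbb E|J^c|\le4\operatorname{tr}W/\eta^2$. Since also $|J^c|\le n$, we have $\mathbb E|J^c|\le2\sqrt{n\operatorname{tr}W}/\eta$.

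Apply Lemma 3 to the indices in $J$, with $\sigma^2=e\tau$ and $u=20$. Using $\mathbb E\sqrt{\operatorname{tr}V}\le\sqrt{n\operatorname{tr}W}$, we obtain
$$\sqrt n\,\mathcal R_{n,\mu}(\mathcal Q^b_\lambda)\lesssim\lambda\eta+b\sqrt{\operatorname{tr}W}/\eta+b\sqrt k.$$
Choose $\eta=\|W\|^{1/2}+\sqrt{b/\lambda}\,(\operatorname{tr}W)^{1/4}$, or let $\eta\to0$ if $W=0$. For the empirical statement, apply Lemma 3 to the whole sample with $\sigma^2=n\eta^2$, where $\eta$ is defined from the empirical matrix. $\square$

### 2.1 Improvement upon previous work

We always have $\Psi\lesssim\sqrt{r\ell/n}+r\ell/n$. Since $r(\Sigma)\le d$, the case $b=\infty$ of Theorem 1 implies (1).

If instead $b\lesssim\lambda\|\Sigma\|$, then $\ell\approx1$. Under the distributional hypothesis of (1), Theorem 1 gives
$$\mathcal R_{n,\mu}(\mathcal Q_\lambda^b)\lesssim\min\Big\{b,\ \lambda\|\Sigma\|\sqrt{\frac{r(\Sigma)}n}\Big\}\qquad\text{for every }n\ge1,\tag{8}$$
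and this is optimal in the worst case.

No estimate for the unclipped class can yield (8). For $x$ uniform on an orthonormal basis, $d$ large and $n\ge d\log(e+d)$, Appendix C shows that the unclipped complexity has order $\lambda\|\Sigma\|\sqrt{d\log d/n}$.

## 3 Computable generalization error bounds

For i.i.d. labelled data with $y\in\{-1,1\}$, let
$$L(f)=\mathbb P(\operatorname{sign}f(x)\ne y),\qquad\hat L(f)=\frac1n\sum_i\min\{1,\max\{0,1-y_if(x_i)\}\}.$$

**Corollary 1.** *Let $n\ge1$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $\|A\|_{\rm tr}\le\lambda$, with an absolute constant $C$.*

*(i) If $\|x\|^2\le r\|\Sigma\|$ almost surely and $\lambda\|\Sigma\|\ge1/2$, then*
$$L(f_A)\le\hat L(f_A)+C\lambda\|\Sigma\|\sqrt{\frac rn}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

*(ii) For every distribution, with $W_n=\frac1n\sum_i\|x_i\|^2x_ix_i^T$,*
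$$L(f_A)\le\hat L(f_A)+C\,\frac{\lambda\|W_n\|^{1/2}+\sqrt\lambda\,(\operatorname{tr}W_n)^{1/4}}{\sqrt n}+3\sqrt{\frac{\log(2/\delta)}{2n}}.$$

*Proof.* Replacing $f$ by $[f]_1$ changes neither $L$ nor $\hat L$. The standard margin bound (Mohri et al., 2018, Theorem 5.8) gives the two inequalities with middle terms $2\mathcal R_{n,\mu}(\mathcal Q^1_\lambda)$ and $2\hat{\mathcal R}(\mathcal Q^1_\lambda)$. Apply Theorem 1 to the first, and Theorem 2 with $M=0$ to the second. $\square$

The condition $\lambda\|\Sigma\|\ge1/2$ excludes only a degenerate case. If it fails, then $\mathbb E|f_A(x)|\le\lambda\|\Sigma\|<1/2$, and every function in the class has expected margin loss above $1/2$.

The computable bound of Latorre et al. (2021, Theorem 3) requires bounded data and $n\gtrsim d\log(d/\delta)$, and it contains a factor $\sqrt{\log d}$. Part (ii) has none of these.

## 4 Intrinsic dimension vs the whole spectrum

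Theorem 1 is optimal given only $r(\Sigma)$ and $\|\Sigma\|$. For a particular distribution, the choice of $M$ in Theorem 2 can give much more. For independent coordinates it gives the exact order.

Let $s_1\ge\dots\ge s_d>0$ be the eigenvalues of $\Sigma$, and define
$$D=\min_{k_1,\dots,k_d\in\{0,\dots,d\}}\Big\{\sum_ik_i+\frac{\lambda^2}{b^2}\max_i\ s_i\sum_{j>k_i}s_j\Big\}.$$

**Theorem 3.** *Let $x=(\sqrt{s_j}\,\xi_j)_{j\le d}$, where the $\xi_j$ are independent and symmetric, with $\mathbb E\xi_j^2=1$ and $\mathbb E\xi_j^4\le3$. If $b\le\lambda s_1$, then for every $n$,*
$$\mathcal R_{n,\mu}(\mathcal Q^b_\lambda)\approx b\min\{1,\sqrt{D/n}\}.$$

*Proof.* See Appendix D. $\square$

After a rotation, this covers every centered Gaussian distribution. It also covers random signs $\xi_j$, for which $\|x\|^2=\mathbb E\|x\|^2$. The choice $k_i=0$ recovers (8). For $\Sigma=I$ and $b=1$ we get $D=\min\{d^2,\lambda^2d\}$.

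For a polynomial gain, take $b=1\le\lambda$ and $s_j=j^{-\alpha}$ with $\alpha>1$. The choice $k_i=\min\{d,\lfloor\lambda^{2/\alpha}i^{-\alpha/(\alpha-1)}\rfloor\}$ gives $D\le C_\alpha\lambda^{2/\alpha}$. The clipped complexity is therefore $O_\alpha(\lambda^{1/\alpha}/\sqrt n)$. The unclipped complexity is $\gtrsim\lambda/\sqrt n$, as the functions $\pm\lambda\xi_1^2$ show.

## 5 Discussion

In the worst case, the logarithm in the complexity depends on the ratio of the clipping level $b$ to the natural output scale $\lambda\|\Sigma\|$. For the margin loss this ratio is bounded whenever the class can fit the data.

The proof of Theorem 2 never uses that $xx^T$ has rank one. It therefore applies to nuclear-norm constrained linear prediction from any symmetric matrix features. Our lower bounds concern the Rademacher complexity; we make no claim about the minimax risk over all learning algorithms.

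## A Proof of Lemma 1

We use three known results.

**Fact 1** (Akbas and Sra, 2026, Lemma 2.3). Let $\mathsf W$ be a smooth, integrable, positive definite matrix function on an open convex set $\Omega\subseteq\mathbb R^n$. Put $\Theta_{ij}=(\partial_i\mathsf W)\mathsf W^{-1}(\partial_j\mathsf W)-\partial_{ij}\mathsf W$. Suppose that for some $c>0$, $\sum_{ij}v_i^T\Theta_{ij}v_j\ge c\sum_iv_i^T\mathsf Wv_i$ on $\Omega$ for all vectors $v_i$. Then every $C^1$ vector function $F$ with $\int F^T\mathsf WF<\infty$ satisfies
$$\int F^T\mathsf WF-\Big(\int\mathsf WF\Big)^T\Big(\int\mathsf W\Big)^{-1}\Big(\int\mathsf WF\Big)\le\frac1c\sum_i\int(\partial_iF)^T\mathsf W\,\partial_iF.$$

**Fact 2** (Hargé, 2004). If a probability measure $\nu$ has an even log-concave density with respect to the standard Gaussian measure, then $\int F\,d\nu\le\mathbb EF(g)$ for every convex $F$.

**Fact 3** (Buchholz, 2001). For integers $j\ge1$, $\mathbb E\operatorname{tr}(\sum_ig_iZ_i)^{2j}\le(2j-1)!!\operatorname{tr}V^j$.

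**The tilted measure.** Rescale so that $u\sigma=1$; then $\sigma\le1/20$. Let $p_0(s)=-\log(1-s^2)$. In the general case take $p=p_0$. In the rank-one case define $p$ by
$$p(0)=p'(0)=0,\qquad p''=\chi p_0'',$$
where $\chi$ is smooth, even and $[0,1]$-valued, vanishes for $|s|\le1/2$, and equals $1$ for $|s|\ge3/4$. In both cases $p$ is even, convex and nonnegative. The function $h=p_0-p$ extends smoothly to $\mathbb R$ with $0\le h''\le17$.

For $t\in[0,1]$ let
$$Y=t\sum_ig_iZ_i,\qquad\mathcal Z(t)=\mathbb E\big[e^{-\operatorname{tr}p(Y)}\mathbf 1_{\|Y\|<1}\big].$$
Then $\mathcal Z(0)=1$, and $\mathcal Z(1)$ is at most the probability in the lemma. Write $\mathbb E_t$ for expectation under the corresponding tilted probability measure, which is even. On $\{\|Y\|<1\}$ put $G=(I-Y)^{-1}$, and let $\bar G=\mathbb E_tG$.

The weight $e^{-\operatorname{tr}p(Y)}=\det(I-Y^2)e^{\operatorname{tr}h(Y)}$, extended by zero, is Lipschitz in $Y$, and its product with $G$ is bounded. The event $\|Y\|=1$ is null. By dominated convergence, $\bar G$ is finite and continuous in $t$, and
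$$-t\,(\log\mathcal Z)'(t)=\mathbb E_t\operatorname{tr}[Yp'(Y)].\tag{9}$$

**Step 1: a weighted Poincaré inequality.** In the rank-one case, every symmetric $B$ satisfies
$$\sum_i(z_i^TBz_i)^2\le\sum_i\|z_i\|^2\|Bz_i\|^2=\operatorname{tr}(BVB)\le\sigma^2\|B\|_F^2.$$
By duality, $\|\sum_ia_iZ_i\|_F\le\sigma\|a\|$ for all $a\in\mathbb R^n$. Hence the Hessian of $g\mapsto\operatorname{tr}h(Y)$ is at most $17\sigma^2I\preceq I/2$. In the general case $h=0$, so this bound also holds.

Let $\varphi=\|g\|^2/2+\operatorname{tr}p(Y)$ and $B_i=tG^{1/2}Z_iG^{1/2}$. The Hessian of $-\log\det(I-Y)$ is $(\operatorname{tr}B_iB_j)_{ij}$, and $-\log\det(I+Y)$ is convex. Therefore
$$\nabla^2\varphi\succeq\tfrac12I+(\operatorname{tr}B_iB_j)_{ij}.\tag{10}$$

Take $\mathsf W=Ge^{-\varphi}$. Differentiation gives $\Theta_{ij}=e^{-\varphi}(\varphi_{ij}G-t^2GZ_jGZ_iG)$. With $y_i=G^{1/2}v_i$,
$$e^{\varphi}\sum_{ij}v_i^T\Theta_{ij}v_j=\sum_{ij}\varphi_{ij}\langle y_i,y_j\rangle-\sum_{ij}y_i^TB_jB_iy_j.$$
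Put $T_{abc}=\sum_i(B_i)_{ab}(y_i)_c$. The last sum equals
$$\sum_{abc}T_{abc}T_{acb}\le\sum_{abc}T_{abc}^2=\sum_{ij}\operatorname{tr}(B_iB_j)\langle y_i,y_j\rangle.$$
By (10), Fact 1 applies with $c=1/2$:
$$\mathbb E_t[F^TGF]-\mathbb E_t[GF]^T\bar G^{-1}\mathbb E_t[GF]\le2\sum_i\mathbb E_t[(\partial_iF)^TG\,\partial_iF].\tag{11}$$

**Step 2: the averaged resolvent.** Since $\mathbb E_tY=0$, we have $\bar G=I+\mathbb E_t[Y^2G]\succeq I$. Taking $F=(I-Y)v$ in (11), for arbitrary $v$, gives
$$I-\bar G^{-1}\preceq2t^2\sum_iZ_i\bar GZ_i\preceq2t^2\|\bar G\|V.$$
If $\|\bar G\|=2$, this forces $1/2\le4\sigma^2$, which is false. Since $\bar G=I$ at $t=0$, continuity gives $\|\bar G\|<2$ for all $t$. Consequently
$$\mathbb E_t[Y^2G]=\bar G-I\preceq2(I-\bar G^{-1})\preceq8t^2V.\tag{12}$$

In the general case, $sp'(s)=s^2/(1-s)+s^2/(1+s)$. By evenness and (12), the right side of (9) is at most $16t^2\operatorname{tr}V$. Integration gives $-\log\mathcal Z(1)\le8\operatorname{tr}V=8u^{-2}\operatorname{tr}V/\sigma^2$. This proves the first claim.

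**Step 3: eigenvalues near the barrier.** Consider now the rank-one case. Let
$$q(s)=\frac{\mathbf 1_{s>1/2}}{1-s},\qquad H=\mathbb E_t\operatorname{tr}q(Y)<\infty.$$
Since $sp'(s)\le q(s)+q(-s)$, the right side of (9) is at most $2H$.

Choose a smooth 1-Lipschitz function $\psi$ with $0\le\psi(s)\le(s-1/2)_+$ and $\psi\ge1/5$ on $[3/4,1]$. Let $N=\mathbb E_t[G\psi(Y)]\succeq0$. Apply (11) to each column of $\psi(Y)$, sum, and use $\bar G\succeq I$:
$$\mathbb E_t\operatorname{tr}[G\psi(Y)^2]\le\operatorname{tr}N^2+2\sum_i\mathbb E_t\operatorname{tr}\big[G(\partial_i\psi(Y))^2\big].\tag{13}$$
Since $\psi(s)\le s^2/2$, (12) gives $\|N\|\le4\sigma^2$. Also $\operatorname{tr}N\le H/2$. Thus $\operatorname{tr}N^2\le2\sigma^2H$.

In an eigenbasis of $Y$ with eigenvalues $s_a$, the entries of $\partial_i\psi(Y)$ are $t\,\psi[s_a,s_b](Z_i)_{ab}$, where $\psi[\cdot,\cdot]$ is the divided difference. We have
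$$\frac{\psi[s_a,s_b]^2}{1-s_a}\le q(s_a)+q(s_b).$$
Indeed, the left side is at most $q(s_a)$ if $s_a>1/2$, at most $q(s_b)$ if $s_a\le1/2<s_b$, and zero otherwise. The last term of (13) is therefore at most $4\mathbb E_t\operatorname{tr}[Vq(Y)]\le4\sigma^2H$.

Finally, $q(s)\le25\psi(s)^2/(1-s)+4\cdot\mathbf 1_{s>1/2}$. Hence $H\le150\sigma^2H+4\mathbb E_t\mathcal N_{1/2}(Y)$, and so $H\le8\,\mathbb E_t\mathcal N_{1/2}(Y)$.

**Step 4: counting.** The function $g\mapsto\operatorname{tr}(\cosh(\theta Y)-I)$ is convex. Facts 2 and 3, with $\theta=1/(2\sigma^2)$, give
$$\mathbb E_t\mathcal N_{1/2}(Y)\le\frac{t^2\operatorname{tr}V}{\sigma^2}\cdot\frac{e^{\theta^2\sigma^2/2}}{\cosh(\theta/2)-1}\le\frac{4t^2\operatorname{tr}V}{\sigma^2}e^{-u^2/8}.$$
Integrating (9) gives $-\log\mathcal Z(1)\le32e^{-u^2/8}\operatorname{tr}V/\sigma^2$. $\square$

## B Proof of Lemma 2

Rescale so that $\tau=1$. For $0\preceq S\prec I$, let $\Phi(S)=\operatorname{tr}\phi(S)$, where $\phi(s)=((1-s)^{-1}-4)_+$. The function $\phi$ is convex, nondecreasing and zero on $[0,3/4]$.

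Start from $S_0=0$. At step $i$, let
$$S=\frac{S_{i-1}}{1+1/n},\qquad G=(I-S)^{-1},$$
and let $P$ be the spectral projection of $S$ for $(1/2,1)$. Put $i$ in $J$ if
$$\|X_i\|\le1/8\quad\text{and}\quad\operatorname{tr}(PGX_i)\le1/4.$$
Set $S_i=S+X_i\mathbf 1_{i\in J}$. Let $\chi_i$ indicate that the second test fails. We claim that $S_i\prec I$ and
$$\Phi(S_i)-\Phi(S)+\chi_i\le4\operatorname{tr}(PG^2X_i).\tag{14}$$

If $i\notin J$, this follows from $PG^2\succeq PG$. If $i\in J$, use
$$S_i\preceq S+2PX_iP+2P^\perp X_iP^\perp.$$
The right side is block diagonal. Its $P^\perp$ block has norm at most $3/4$ and contributes nothing to $\Phi$. On the range of $P$, the matrix $K=2G^{1/2}PX_iPG^{1/2}$ has trace at most $1/2$. So this block remains below $I$, and $(I-K)^{-1}\preceq I+2K$. The trace of its resolvent therefore increases by at most $2\operatorname{tr}(GK)=4\operatorname{tr}(PG^2X_i)$. Since $(1-s)^{-1}-\phi(s)$ is nondecreasing, $\Phi$ increases by no more. This proves the claim.

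Given the past, the right side of (14) has mean at most $\operatorname{tr}(PG^2)/(2n)$. On the other hand, convexity of $\phi$ gives, with $s$ ranging over the eigenvalues of $S$,
$$\Phi(S_{i-1})-\Phi(S)\ge\frac1n\sum_{s>3/4}\frac s{(1-s)^2}\ge\frac3{4n}\big(\operatorname{tr}(PG^2)-16\operatorname{tr}P\big).$$
Hence
$$\mathbb E[\Phi(S_i)-\Phi(S_{i-1})+\chi_i]\le\frac{12}n\,\mathbb E\operatorname{tr}P.$$
Since $S\preceq\sum_jX_j$, we have $\operatorname{tr}P\le\mathcal N_{1/2}(\sum_jX_j)$. Summing over $i$ and adding the failures of the first test gives the bound on $\mathbb E|J^c|$. Finally,
$$\sum_{i\in J}X_i\preceq(1+1/n)^nS_n\preceq eI.\qquad\square$$

## C Proof of Theorem 1(ii)

We use the normalization (6). Both distributions below have $\|x\|=1$ and $\|\Sigma\|=1/r$. We need $\mathcal R_{n,\mu}\gtrsim\min\{b,\lambda m\Psi/n\}$. Fix a sufficiently large absolute constant $\ell_0$.

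**First distribution.** Let $x=(e_0+\sqrt{r-1}\,z)/\sqrt r$, where $z$ is uniform on $\{\pm e_1,\dots,\pm e_{d'}\}$ and $d'\ge\max\{r,n^2\}$. With probability at least $1/2$, the vectors $z_1,\dots,z_n$ are orthonormal. On this event let $v=n^{-1/2}\sum_i\varepsilon_iz_i$. The matrices
$$\frac\lambda2(e_0v^T+ve_0^T)\qquad\text{and}\qquad\frac\lambda n\sum_i\varepsilon_iz_iz_i^T$$
have nuclear norm $\lambda$. For every $i$, they give $\varepsilon_if_A(x_i)=\lambda\sqrt{r-1}/(r\sqrt n)$ and $\lambda(r-1)/(rn)$, respectively. Thus
$$\mathcal R_{n,\mu}\gtrsim\min\Big\{b,\frac\lambda n\max\{\sqrt m,1\}\Big\}.$$
This suffices if $\ell\le\ell_0$. It also suffices if $m<\ell/4$ and $\ell<4\log(e\ell/m)$. We now exclude these two cases.

**Second distribution.** Let $x$ be uniform on $e_1,\dots,e_r$, and let $N=\lfloor\beta\rfloor\ge2e^{\ell/2}$. Take $\lfloor r/\beta\rfloor\ge r/(2\beta)$ disjoint groups of $N$ coordinates. A diagonal matrix with one entry $\pm\lambda\beta/r$ in each group is feasible, and its outputs are not clipped. Optimizing within each group gives
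$$n\mathcal R_{n,\mu}\ge\frac\lambda2F(n),\qquad F(n)=\mathbb E\max_{j\le N}\Big|\sum_{i\le n}\varepsilon_i\mathbf 1_{x_i=e_j}\Big|.$$

The function $F$ is nondecreasing and subadditive. So if $n'$ is Poisson with mean $n$, then $\mathbb EF(n')\le2F(n)$. With $n'$ samples, the $N$ sums are independent copies of a variable $\zeta$, the sum of a Poisson$(m)$ number of signs. It suffices to find $t\gtrsim m\Psi$ with
$$\mathbb P(\zeta\ge t)\ge\tfrac12e^{-\ell/2}\ge1/N,$$
because then $\mathbb EF(n')\ge(1-1/e)t$.

Suppose $m\ge\ell/4$. By Chebyshev's inequality, with probability at least $1/2$ there are at least $m/2$ signs. Split them into $\lfloor\ell/8\rfloor$ nearly equal blocks. By the Paley–Zygmund inequality, each block sum is at least half the square root of its length with probability at least $3/32>e^{-4}$. All blocks do so with probability at least $e^{-\ell/2}$. We may therefore take $t\approx\sqrt{m\ell}\gtrsim m\Psi$.

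Suppose $m<\ell/4$. Take $t=\lfloor\ell/(4\log(e\ell/m))\rfloor\ge1$, so that $t\gtrsim m\Psi$. The probability that there are exactly $t$ signs, all positive, is
$$e^{-m}\frac{(m/2)^t}{t!}\ge e^{-\ell/4}\Big(\frac m{e\ell}\Big)^t\ge e^{-\ell/2}.\qquad\square$$

## D Proof of Theorem 3

By scaling, take $b=1$, so that $\lambda s_1\ge1$. Write $\mathcal R=\mathcal R_{n,\mu}(\mathcal Q^1_\lambda)$.

**Upper bound.** Take minimizers $k_i$ in the definition of $D$. Put $k=\sum_ik_i$ and $\theta=\max_is_i\sum_{j>k_i}s_j$, so that $D=k+\lambda^2\theta$. Let $M(x)$ keep the entries $(i,j)$ of $xx^T$ with $j\le k_i$ or $i\le k_j$. It takes values in a space of symmetric matrices of dimension at most $k$. Let $\Gamma$ be the remaining set of pairs.

By symmetry of the $\xi_j$, the matrix $W$ is diagonal, and $W_{ii}\le3\sum_{j:(i,j)\in\Gamma}s_is_j$. Hence $\|W\|\le3\theta$.

In the sum $\sum_\Gamma s_is_j$, the pairs with $\min\{i,j\}\le k$ contribute at most $2k\theta$. Since $k\ge k_1$, the others contribute at most $(\sum_{j>k}s_j)^2\le(\theta/s_1)^2\le\lambda^2\theta^2$. Thus $\lambda^2\operatorname{tr}W\le3D^2$. Theorem 2 gives $\mathcal R\lesssim\sqrt{D/n}$, and trivially $\mathcal R\le1$.

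**Lower bound.** The functions $\pm\xi_1^2$ are feasible, and $\mathbb E\min\{1,\xi_1^2\}\gtrsim1$ by the Paley–Zygmund inequality. Jensen's and Khintchine's inequalities give
$$\mathcal R\gtrsim n^{-1/2}.\tag{15}$$
We may therefore assume $D\ge4$. Put $\Delta=\lfloor D/2\rfloor$ and $c_{ij}=\lambda^2s_is_j$.

*Weights.* Let $k_i^*\ge0$ be the least integer with $\sum_{j>k_i^*}c_{ij}\le\Delta$. By the definition of $D$, $\sum_ik_i^*\ge\Delta$. Choose integers $0\le k_i\le k_i^*$ with $\sum_ik_i=\Delta$. If $k_i=0$, set $w_{ij}=0$. Otherwise set
$$c'_{ij}=\min\{c_{ij},c_{ik_i}\},\qquad C_i=\sum_jc'_{ij},\qquad w_{ij}=\frac{k_ic'_{ij}}{C_i\sqrt\Delta}.$$
Then $C_i\ge k_ic_{ik_i}$, and $C_i\ge\sum_{j\ge k_i}c_{ij}>\Delta$. Consequently
$$w_{ij}\le\Delta^{-1/2},\qquad\sum_jw_{ij}=\frac{k_i}{\sqrt\Delta},\qquad\sum_j\frac{w_{ij}^2}{c_{ij}}\le\frac{k_i^2}{\Delta^2}.$$
Since $w_{ii}\le w_{i1}$ for $i\ge2$, the off-diagonal weights sum to at least $(\sqrt\Delta-w_{11})/2$. Altogether,
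$$\sum_{i\ne j}w_{ij}\ge\frac{\sqrt\Delta}4,\qquad\sum_{ij}w_{ij}^2\le1,\qquad\sum_i\Big(\sum_j\frac{w_{ij}^2}{c_{ij}}\Big)^{1/2}\le1.\tag{16}$$

*A test function.* Define
$$K(x,x')=\sum_{i\ne j}w_{ij}\xi_i\xi_j\xi_i'\xi_j',\qquad f(x)=\frac1{12\sqrt n}\sum_{l=1}^n\varepsilon_lK(x,x_l).$$
Then $f=f_A$, where $A$ is the symmetric part of a random matrix whose $(i,j)$ entry has second moment at most $\lambda^2w_{ij}^2/c_{ij}$. The nuclear norm of a matrix is at most the sum of its row norms, and symmetrization does not increase the nuclear norm. By (16) and Minkowski's inequality, $\mathbb E\|A\|_{\rm tr}^2\le\lambda^2$.

Let $U=\frac1n\sum_l\varepsilon_l[f(x_l)]_1$. Write $f(x_1)=\varepsilon_1\zeta+\nu$, where $\zeta=K(x_1,x_1)/(12\sqrt n)\ge0$ and the pair $(\zeta,\nu)$ is independent of $\varepsilon_1$. By (16) and the moment assumptions,
$$\mathbb E\zeta\ge\frac1{48}\sqrt{\frac\Delta n},\qquad\mathbb E\zeta^2\le9(\mathbb E\zeta)^2,\qquad\mathbb E\nu^2\le\frac1{144}\sum_{i<j}(w_{ij}+w_{ji})^2\le\frac1{72}.$$
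By the Paley–Zygmund and Chebyshev inequalities, the event $\{\zeta\ge\mathbb E\zeta/2,\ |\nu|\le1\}$ has probability at least $1/36-1/72$. Therefore
$$\mathbb EU=\tfrac12\mathbb E\big([\nu+\zeta]_1-[\nu-\zeta]_1\big)\ge\tfrac12\mathbb E\big[\min\{\zeta,1\}\mathbf 1_{|\nu|\le1}\big]\gtrsim\min\{1,\sqrt{D/n}\}.\tag{17}$$

*Enforcing the constraint.* For $t\ge1$, let
$$Q_t=\sup_{\|B\|_{\rm tr}\le t\lambda}\frac1n\sum_l\varepsilon_l[f_B(x_l)]_1\ge0.$$
Since $[ts]_1=[t[s]_1]_1$, the contraction principle gives $\mathbb EQ_t\le t\mathcal R$. The Efron–Stein inequality gives $\operatorname{Var}Q_t\le2/n$.

For $j\ge1$, the event $2^{j-1}\lambda<\|A\|_{\rm tr}\le2^j\lambda$ has probability $\pi_j\le4^{1-j}$, and $U\le Q_{2^j}$ on it. By the Cauchy–Schwarz inequality and (15),
$$\mathbb EU\le\mathcal R+\sum_{j\ge1}\Big(\pi_j2^j\mathcal R+\sqrt{2\pi_j/n}\Big)\lesssim\mathcal R+n^{-1/2}\lesssim\mathcal R.$$
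Together with (17), this proves the lower bound. $\square$
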